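# Strongest Assumptions for Simulation Conformance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based assume-guarantee reasoning for simulation represents labeled transition systems (LTSs) by tree automata. We ask when a tree automaton can be turned back into an LTS. Every regular tree language contains a weakest finite LTS. We study the dual object, the strongest finite LTS that simulates all trees of the language, which exists exactly when the automaton is simulation equivalent to a finite LTS. We prove that its existence is undecidable, and that when it exists its size has no computable bound. Simulation between two tree automata is undecidable as well. These results hold for deterministic automata over two letters with an associative and commutative cross transition. If the cross transition is idempotent, a strongest LTS always exists and is no larger than the automaton. Finally, a tree automaton read up to simulation can serve as an assumption in the non-circular proof rule. Both premises remain decidable, and such assumptions can be non-recursively smaller than LTS assumptions.

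## 1 Introduction

Assume-guarantee reasoning verifies a concurrent system one component at a time, replacing the other components by an assumption. For the simulation preorder $\preccurlyeq$, the basic non-circular rule is **AG-NC**:

$$\frac{M_1 \parallel M_A \preccurlyeq M_S \qquad\qquad M_2 \preccurlyeq M_A}{M_1 \parallel M_2 \preccurlyeq M_S}$$

Chaki, Clarke, Sinha and Thati [2] automated this rule by extending the learning approach of Cobleigh et al. [3] to branching time. They observe that the set $\mathcal T(M)$ of finite trees simulated by a finite LTS $M$ is a regular tree language. Their algorithm $L^T$ then searches for an assumption among deterministic tree automata (DTAs).

In this article we consider the opposite translation. A tree automaton $A$ describes a possibly infinite set of finite processes, namely the trees it accepts. It therefore has its own set $\mathcal T(A)$ of simulated trees, and it can be compared with LTSs under simulation.

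> *When is a tree automaton simulation equivalent to a finite LTS, and how large must that LTS be?*

The question has a direct meaning for assumptions. If a regular language lists the behaviors that an environment *may* have, there is always a weakest finite LTS that stays inside it. If the language lists behaviors that an assumption *must* allow, one wants the strongest finite LTS that simulates them all. This LTS exists precisely when $A$ is simulation equivalent to a finite LTS, and precisely when $\mathcal T(A)$ is regular.

The two directions turn out to be very different. The weakest LTS has at most exponentially many states. For the strongest LTS we prove the following.

1. Its existence is undecidable, in fact $\Sigma^0_1$-complete, already for DTAs over two letters.
2. When it exists, no computable function bounds its size in terms of the size of $A$.
3. Simulation and simulation equivalence between two DTAs are $\Pi^0_1$-complete.
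4. Both premises of **AG-NC** are nevertheless decidable in exponential time when $M_A$ is a tree automaton read up to simulation. Such an assumption can be non-recursively smaller than every LTS assumption and every DTA assumption in the sense of [2].
5. If the cross transition of a DTA is idempotent, the strongest LTS exists and has no more states than the DTA. Results 1–3 hold under the other three laws of choice: associativity, commutativity and the unit law.

The main idea is that simulation can force two subtrees onto one common subtree, and so can compare two configurations of a Turing machine. This yields an automaton that simulates exactly the erroneous computations. The difficulty is that the trees performing the comparisons form an infinite family, which threatens to make $\mathcal T(A)$ non-regular whether or not the machine halts. We therefore require each configuration of length $i$ to contain the first $i$ configurations of the run, recursively. The comparing trees inherit this structure. If the machine halts, all but finitely many of them contain an error themselves, and so become redundant.

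**Related Work.** To our knowledge the question above has not been studied. For a finite set of trees it has an immediate answer, a version of which Komuravelli et al. [11] use when learning from tree samples. The closest work on infinite sets is that of Erdős, Pálvölgyi, Tardif and Tardos [5], who construct finite homomorphism duals for regular families of *forbidden* forests. This corresponds to the weakest LTS, and our Lemma 1 adapts their construction. Our results concern *required* trees.

A related question is whether the image of a regular tree language under a tree homomorphism is regular. This is decidable [7] and EXPTIME-complete [4]. Gilleron and Tison [6] showed that it is undecidable whether a given set of equations preserves regularity. There the equations are part of the input, whereas we use one fixed preorder. Bojańczyk [1] gave an undecidable separation problem for pairs of regular tree languages.

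Finiteness up to simulation equivalence is decidable for one-counter nets [10] and undecidable for PA processes [12]. For PA, simulation against a given finite system is already undecidable, while for tree automata we show it to be decidable. Our proof uses the classical method of invalid computations [8] and the link between undecidability and non-recursive succinctness [9, 13]. The nesting of configurations is in the spirit of Stockmeyer's yardsticks [14], but here one automaton handles all nesting depths.

## 2 Preliminaries

We use the models of [2]. All systems share a finite alphabet $\Sigma$.

**Definition 1 (LTS and Simulation).** *An LTS has a set of states, a subset of initial states, and transitions $s \xrightarrow{\alpha} s'$ with $\alpha\in\Sigma$. It is finite unless stated otherwise. A relation $R$ is a simulation if $s\,R\,q$ and $s \xrightarrow{\alpha} s'$ imply $s'\,R\,q'$ for some $q \xrightarrow{\alpha} q'$. We write $s \preccurlyeq q$ if some simulation relates $s$ to $q$. We write $M\preccurlyeq M'$ if every initial state of $M$ is simulated by an initial state of $M'$. The composition $M \parallel M'$ is the synchronous product.*

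**Definition 2 (Tree).** *Trees are the terms $t ::= \lambda \mid \alpha\bullet t \mid t+t$. The tree $\lambda$ has no children, $\alpha\bullet t$ has the single $\alpha$-child $t$, and $t+t'$ has the children of both summands. A tree is viewed as the initial state of an LTS in which $\alpha$-transitions lead to $\alpha$-children. A context is a tree with one hole $\Box$.*

Let $\mathcal T(M)=\{t \mid t\preccurlyeq M\}$. For finite LTSs we have [2]:

$$M\preccurlyeq M' \iff \mathcal T(M)\subseteq\mathcal T(M'), \qquad \mathcal T(M\parallel M')=\mathcal T(M)\cap\mathcal T(M'). \tag{1}$$

**Definition 3 (Tree Automaton).** *A tree automaton (TA) is a tuple $A=(P,\mathit{Init},\Sigma,\delta,\otimes,F)$ with a finite state set $P$, subsets $\mathit{Init},F\subseteq P$, forward transitions $\delta\subseteq P\times\Sigma\times P$ and cross transitions $\otimes\subseteq P\times P\times P$. Its run is given by $r(\lambda)=\mathit{Init}$, $r(\alpha\bullet t)=\delta(r(t),\alpha)$ and $r(t+t')=r(t)\otimes r(t')$. It accepts $\mathcal L(A)=\{t\mid r(t)\cap F\neq\emptyset\}$, and such languages are called regular. It is a DTA if $\mathit{Init}$ is a single state and $\delta,\otimes$ are functions. In that case we treat $r(t)$ as a state.*

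If $M$ has $N$ states, then $t\mapsto\{s\mid t\preccurlyeq s\}$ is the run of a DTA with $2^N$ states that accepts $\mathcal T(M)$.

**Definition 4 (Simulation for Tree Automata).** *For a TA $A$, let*

$$\mathcal T(A)=\{t\mid t\preccurlyeq u \text{ for some } u\in\mathcal L(A)\}.$$

*If each of $X$ and $Y$ is a finite LTS or a TA, then $X\preccurlyeq Y$ means $\mathcal T(X)\subseteq\mathcal T(Y)$. They are simulation equivalent if $\mathcal T(X)=\mathcal T(Y)$.*

By (1) this extends Definition 1. For two automata, $A\preccurlyeq B$ says that every tree accepted by $A$ is simulated by some tree accepted by $B$.

**Definition 5 (Weakest and Strongest Assumptions).** *Let $L$ be a set of trees. A weakest assumption for $L$ is a $\preccurlyeq$-greatest finite LTS $M$ with $\mathcal T(M)\subseteq L$. A strongest assumption for $L$ is a $\preccurlyeq$-least finite LTS $M$ with $L\subseteq\mathcal T(M)$.*

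**Lemma 1.** *The language of a DTA $D$ with $n$ states has a weakest assumption with at most $2^n$ states.*

*Proof.* Let the states of $W$ be the sets $Z$ of states of $D$ that contain $\mathit{Init}$ and are closed under $\otimes$. Make $Z$ initial if $Z\subseteq F$, and put $Z\xrightarrow{\alpha}Z'$ if $\delta(Z',\alpha)\subseteq Z$. By induction on $t$, $t\preccurlyeq Z$ implies $r(t)\in Z$. Hence $\mathcal T(W)\subseteq\mathcal L(D)$. If $\mathcal T(M)\subseteq\mathcal L(D)$, then $s\mapsto\{r(t)\mid t\preccurlyeq s\}$ maps states of $M$ to states of $W$ and preserves transitions and initial states. Thus $M\preccurlyeq W$. $\Box$

**Lemma 2.** *A finite LTS $M$ is a strongest assumption for $\mathcal L(A)$ iff $\mathcal T(M)=\mathcal T(A)$. Such an $M$ exists iff $\mathcal T(A)$ is regular.*

*Proof.* For every LTS $M'$, the inclusion $\mathcal L(A)\subseteq\mathcal T(M')$ is equivalent to $\mathcal T(A)\subseteq\mathcal T(M')$. So by (1), $\mathcal T(M)=\mathcal T(A)$ implies that $M$ is strongest.

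Conversely, let $M$ be strongest and let $t\notin\mathcal T(A)$ have depth $d$. Cut every tree of $\mathcal L(A)$ at depth $d$. Up to order and repetition of children, this leaves finitely many trees. Let $M'$ be their disjoint union, with self-loops on all letters added to the nodes at depth $d$. Then $M'$ simulates every tree of $\mathcal L(A)$. It does not simulate $t$, which is too shallow to use the loops. Since $M\preccurlyeq M'$, we get $t\notin\mathcal T(M)$.

Finally, $\mathcal T(M)$ is always regular. If $\mathcal T(A)$ is regular, let $W$ be its weakest assumption. Every $t\in\mathcal T(A)$ is itself an LTS with $\mathcal T(t)\subseteq\mathcal T(A)$, so $t\preccurlyeq W$. Hence $\mathcal T(W)=\mathcal T(A)$. $\Box$

*Example 1.* Let $A$ accept all paths over $\{a,b\}$, that is, all trees without $+$. For paths $p,q$ of equal length, $a\bullet p+a\bullet q\in\mathcal T(A)$ iff $p=q$. A DTA for $\mathcal T(A)$ would need $2^k$ states for every $k$. So $\mathcal L(A)$ has no strongest assumption.

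## 3 Undecidability of Strongest Assumptions

We now construct, from a Turing machine, a DTA over $\Sigma=\{a,b\}$ whose language has a strongest assumption iff the machine halts.

Fix a deterministic Turing machine, started on a blank one-way infinite tape, that stops only by entering a halting state. Write its configurations as words over a finite alphabet $\Gamma$, with the control state attached to the scanned cell. Define a partial function $f$ on $\Gamma^*$ as follows. The word $f(\varepsilon)$ is the initial configuration, written on one cell. If $w$ is a non-halting configuration, then $f(w)$ is its successor, written on $|w|+1$ cells. Otherwise $f(w)$ is undefined.

We let $f(w)\ne w'$ include the case that $f(w)$ is undefined. A finite word automaton that reads $w$ and $w'$ in parallel, with the shorter word padded, can decide whether $f(w)\neq w'$.

Put $w_0=\varepsilon$ and $w_{i+1}=f(w_i)$, so that $|w_i|=i$. Let $h\in\mathbb N\cup\{\infty\}$ be the number of words $w_i$ that are defined. The machine halts iff $h$ is finite.

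**Combs:** Computations are represented by the following recursive objects.

**Definition 6 (Comb).** *A comb $x$ of length $|x|=k\geq0$ consists of a color $c\in\{0,1\}$, a word $\mathit{word}(x)=\gamma_0\cdots\gamma_{k-1}\in\Gamma^k$, and combs $x_0,\dots,x_{k-1}$ called its teeth. The tooth $x_j$ must have color $j \bmod 2$, and $x_0$, if present, must have length $0$. The comb is valid if all its teeth are valid and $f(\mathit{word}(x_j))=\mathit{word}(x_{j+1})$ whenever $j+1<k$.*

For $i<h$, define $v_i$ recursively as the comb with color $i\bmod 2$, word $w_i$ and teeth $v_0,\dots,v_{i-1}$.

**Lemma 3.** *A comb of length $k$ is valid iff $k\le h$ and its teeth are $v_0,\dots,v_{k-1}$. In particular, there are finitely many valid combs if $h$ is finite.*

*Proof.* Combs of this form are valid by induction on $k$. For the converse we use structural induction. If $x$ is valid, then $\mathit{word}(x_j)=w_j$ for all $j<k$. So $k\leq h$ and $x_j$ is a valid comb of length $j$. By the induction hypothesis its teeth are $v_0,\dots,v_{j-1}$, and hence $x_j=v_j$. $\Box$

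**Encoding Combs as Trees:** Let $\#\notin\Gamma$ be an end symbol. We use the set of *marks*

$$\Lambda=\{\mathsf{sp},\mathsf{fst},\mathsf{hd}^0,\mathsf{hd}^1\}\cup\{\gamma^c\mid\gamma\in\Gamma\cup\{\#\},\ c\in\{0,1\}\}.$$

Number the marks from $1$, and represent the $i$-th mark by the path spelling $b^ia$. For $X\subseteq\Lambda$, let $\langle X;t_1,\dots,t_m\rangle$ be the sum of the paths for $X$ and of the trees $a\bullet t_i$. Trees built recursively in this way are *marked trees*. By the children of a marked tree we mean its $a$-children $t_i$. We ignore the order and bracketing of summands, summands $\lambda$, and repeated marks, none of which affects simulation.

The same notation defines *marked states* of an LTS, by listing their marks and their $a$-successors. No path $b^ia$ simulates a different path $b^ja$. Hence, for marked trees and states,

$$\langle X;\mathcal U\rangle\preccurlyeq\langle Y;\mathcal V\rangle \iff X\subseteq Y \text{ and each member of } \mathcal U \text{ is simulated by a member of } \mathcal V. \tag{2}$$

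We use (2) throughout this section without further mention.

Define chains by $[u_m]=u_m$ and $[u_j,\dots,u_m]=u_j+a\bullet[u_{j+1},\dots,u_m]$. For a comb $x$ of color $c$ and length $k$, and for $e\in\{0,1\}$, let

$$
\begin{aligned}
\mathit{cell}_j(x)&=\langle\{\mathsf{sp},\gamma_j^c\};\ \mathit{head}_c(x_j)\rangle \qquad (0\le j<k),\\
\mathit{cell}_k(x)&=\langle\{\mathsf{sp},\#^c\};\ \rangle,\\
\mathit{body}(x)&=[\mathit{cell}_0(x),\dots,\mathit{cell}_k(x)],\\
\mathit{head}_e(x)&=\langle\{\mathsf{hd}^e\};\ \mathit{body}(x)\rangle,
\end{aligned}
$$

where $\mathit{cell}_0(x)$ also receives the mark $\mathsf{fst}$. For $j<0$ or $j>k$, put $\mathit{cell}_j(x)=\lambda$.

Thus the word of a comb is written along a spine marked $\mathsf{sp}$, and each tooth hangs from a head that shows the color of its parent. Consecutive teeth start at consecutive depths. To compare them, we lay one on top of the other with a shift of one.

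**Definition 7 (Overlay).** *Let $x,y$ be combs of different colors, and let $\ell=\max(|x|,|y|+1)$. Their overlay is*

$$x\bowtie y=\langle\{\mathsf{hd}^0,\mathsf{hd}^1\};\ \rangle+[\,\mathit{cell}_0(x)+\mathit{cell}_{-1}(y),\ \dots,\ \mathit{cell}_\ell(x)+\mathit{cell}_{\ell-1}(y)\,].$$

*We write $o_0=x\bowtie y,\ o_1,\dots,o_\ell$ for its subtrees along the chain.*

**Lemma 4.** *Let $x,x'$ have color $d$, let $y,y'$ have color $1-d$, and let $c\in\{0,1\}$.*

*(a) Both $\mathit{body}(x)$ and $\mathit{head}_c(y)$ are simulated by $x\bowtie y$.*

*(b) If both $\mathit{body}(x')$ and $\mathit{head}_c(y')$ are simulated by $x\bowtie y$, then $\mathit{word}(x')=\mathit{word}(x)$ and $\mathit{word}(y')=\mathit{word}(y)$.*

*Proof.* For (a), both trees are obtained from the overlay by deleting subtrees.

For (b), the only child of $o_j$ that can have the mark $\mathsf{sp}$ is $o_{j+1}$. So spine node $j$ of $\mathit{body}(x')$ is simulated by $o_j$. The only mark of the form $\gamma^d$ on $o_j$ is given by letter $j$ of $\mathit{word}(x)\#$, and there is none if $j>|x|$. Hence $\mathit{word}(x')\#$ is a prefix of $\mathit{word}(x)\#$, and the two words are equal. The same argument applies to $y'$, whose spine node $j$ is simulated by $o_{j+1}$. $\Box$

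**Searching for an Error:** We define an infinite LTS $U$ that moves through a comb looking for a violation of validity. Let $\Lambda_c=\Lambda\setminus\{\#^c\}$. For $c,d\in\{0,1\}$ and $X\subseteq\Lambda$, the states are given by

$$
\begin{aligned}
\top&=\langle\Lambda;\ \top\rangle,\\
\mathit{no}(X)&=\langle\Lambda\setminus X;\ \top\rangle,\\
\mathit{start}_d&=\langle\Lambda;\ \mathit{no}(\mathsf{fst}),\ Z_{d,0}\rangle,\\
\mathit{skip}_{c,d}&=\langle\Lambda_c;\ \mathit{no}(\mathsf{sp}),\ Z_{c,1-d}\rangle,\\
\mathit{enter}_{c,d}&=\langle\Lambda_c;\ \mathit{no}(\mathsf{hd}^c),\ \mathit{start}_d\rangle,\\
\mathit{test}_c(x,y)&=\langle\Lambda_c;\ \mathit{no}(\mathsf{sp},\mathsf{hd}^c),\ \mathit{mid}_c(x,y)\rangle,\\
\mathit{mid}_c(x,y)&=\langle\Lambda_c;\ \mathit{no}(\mathsf{fst},\mathsf{hd}^c),\ x\bowtie y\rangle.
\end{aligned}
\tag{3}
$$

The set $Z_{c,d}$ consists of $\mathit{skip}_{c,d}$, $\mathit{enter}_{c,d}$, and all states $\mathit{test}_c(x,y)$ such that $x$ has color $d$, $y$ has color $1-d$, and $f(\mathit{word}(x))\neq\mathit{word}(y)$. Where such a set appears in (3), all its members are successors. The initial state is $\mathit{start}_0$.

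The state $\mathit{no}(X)$ simulates exactly those marked trees and states that have no mark of $X$ at the root. Intuitively, a state of $Z_{c,d}$ inspects a comb of color $c$ at a position of parity $d$. It moves along the spine, enters the current tooth, or compares the current tooth with the next one.

Let $V$ be defined in the same way as $U$, but with only those tests in which **both $x$ and $y$ are valid**. By Lemma 3, $V$ is finite if $h$ is finite. We will show that $U$ and $V$ are simulation equivalent, and that $U$ is described by a DTA. First, the search never succeeds on a valid comb.

**Lemma 5.** *Let $x$ be a valid comb of color $c$ and length $k$. For $0\le j\le k$, the tree $t_j=[\mathit{cell}_j(x),\dots,\mathit{cell}_k(x)]$ is not simulated by any state of $Z_{c,\,j\bmod 2}$ in $U$.*

*Proof.* We use induction on the size of $t_j$, over all valid combs. Let $d=j\bmod 2$. If $j=k$, then $t_j$ has the mark $\#^c$, which every state of $Z_{c,d}$ lacks. If $j<k$, the children of $t_j$ are $t_{j+1}$ and $\mathit{head}_c(x_j)$. There are three cases to exclude.

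*Case 1:* $t_j\preccurlyeq\mathit{skip}_{c,d}$. Since $t_{j+1}$ has the mark $\mathsf{sp}$, it is simulated by a state of $Z_{c,1-d}$. This contradicts the induction hypothesis.

*Case 2:* $t_j\preccurlyeq\mathit{enter}_{c,d}$. Then $\mathit{head}_c(x_j)\preccurlyeq\mathit{start}_d$. Since $\mathit{body}(x_j)$ has the mark $\mathsf{fst}$, it is simulated by a state of $Z_{d,0}$. But $x_j$ is valid and has color $d$, so this contradicts the induction hypothesis.

*Case 3:* $t_j\preccurlyeq\mathit{test}_c(x',y')$ for a test in $Z_{c,d}$. Neither child of $t_j$ is simulated by $\mathit{no}(\mathsf{sp},\mathsf{hd}^c)$, so both are simulated by $\mathit{mid}_c(x',y')$. That state lacks $\#^c$, so $j+1<k$. Neither $\mathit{body}(x_j)$ nor $\mathit{head}_c(x_{j+1})$ is simulated by $\mathit{no}(\mathsf{fst},\mathsf{hd}^c)$, so both are simulated by $x'\bowtie y'$. Lemma 4(b) now gives $f(\mathit{word}(x_j))\ne\mathit{word}(x_{j+1})$, contradicting validity. $\Box$

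Next, the search succeeds on every invalid comb, using only the tests of $V$. We need this even when the comb is one half of an overlay.

**Definition 8 (Carrier).** *A marked tree $u$ carries a comb $x$ of color $c$ and length $k$ if there are marked trees $u_0=u,u_1,\dots,u_k$ such that:*

*(i) for $j<k$, the tree $u_j$ lacks the mark $\#^c$, and its children are $u_{j+1}$, $\mathit{head}_c(x_j)$, and possibly some foreign children, whose only root mark is $\mathsf{hd}^{1-c}$;*

*(ii) $u_j$ lacks $\mathsf{hd}^c$ for $j\geq1$, and lacks $\mathsf{fst}$ for $j\ge2$.*

Clearly $\mathit{body}(x)$ carries $x$. Along the chain of $x\bowtie y$, the marks $\mathsf{hd}^0,\mathsf{hd}^1$ occur only at $o_0$, and $\mathsf{fst}$ occurs only at $o_0$ and $o_1$. The two combs have different colors, so the heads contributed by one are foreign to the other. Therefore $o_0$ carries $x$ and $o_1$ carries $y$.

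**Lemma 6.** *If $u$ carries an invalid comb $x$ of color $c$, then $u$ is simulated by a state of $Z_{c,0}$ in $V$.*

*Proof.* We use structural induction on $x$. Let $u_0,\dots,u_k$ be as in Definition 8. It suffices to find one $j<k$ such that $u_j$ is simulated by a state of $Z_{c,d}$, where $d=j\bmod2$. Indeed, all children of $u_i$ other than $u_{i+1}$ lack $\mathsf{sp}$. So $u_i\preccurlyeq\mathit{skip}_{c,\,i\bmod 2}$ then follows for $i=j-1,\dots,0$.

*Case 1:* Some tooth $x_j$ is invalid. By the induction hypothesis, $\mathit{body}(x_j)$ is simulated by a state of $Z_{d,0}$. Hence $\mathit{head}_c(x_j)\preccurlyeq\mathit{start}_d$. The other children of $u_j$ lack $\mathsf{hd}^c$, so $u_j\preccurlyeq\mathit{enter}_{c,d}$.

*Case 2:* All teeth are valid. Then $f(\mathit{word}(x_j))\ne\mathit{word}(x_{j+1})$ for some $j$ with $j+1<k$, and $\mathit{test}_c(x_j,x_{j+1})$ belongs to $Z_{c,d}$ in $V$. By Lemma 4(a), the overlay $x_j\bowtie x_{j+1}$ simulates both $\mathit{body}(x_j)$ and $\mathit{head}_c(x_{j+1})$. The other children of $u_{j+1}$ are $u_{j+2}$ and foreign children, and these lack both $\mathsf{fst}$ and $\mathsf{hd}^c$. Therefore $\mathit{mid}_c(x_j,x_{j+1})$ simulates both $\mathit{head}_c(x_j)$ and $u_{j+1}$. The foreign children of $u_j$ lack $\mathsf{sp}$ and $\mathsf{hd}^c$. Thus $u_j\preccurlyeq\mathit{test}_c(x_j,x_{j+1})$. $\Box$

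The following lemma is the key step. It applies the search to the tests themselves.

**Lemma 7.** $\mathcal T(U)=\mathcal T(V)$.

*Proof.* Since $V$ is a subsystem of $U$, it suffices to prove $U\preccurlyeq V$. Consider a state $\mathit{test}_c(x,y)\in Z_{c,d}$ of $U$ that is missing from $V$. We claim that a state of $Z_{c,d}$ in $V$ simulates it. In the displays below, the right-hand sides are states of $V$. We use that $\mathit{no}(X)\preccurlyeq\mathit{no}(Y)$ whenever $Y\subseteq X$.

*Case 1:* $x$ is invalid. The overlay carries $x$, so by Lemma 6 it is simulated by a state of $Z_{d,0}$ in $V$. By (3),

$$\mathit{mid}_c(x,y)\preccurlyeq\mathit{start}_d,\qquad \mathit{test}_c(x,y)\preccurlyeq\mathit{enter}_{c,d}.$$

*Case 2:* $y$ is invalid. The child $o_1$ of the overlay carries $y$, so it is simulated by a state of $Z_{1-d,0}$ in $V$. The other child of the overlay, if there is one, is a head and lacks $\mathsf{fst}$. By (3),

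$$x\bowtie y\preccurlyeq\mathit{start}_{1-d},\qquad \mathit{mid}_c(x,y)\preccurlyeq\mathit{enter}_{c,1-d},\qquad \mathit{test}_c(x,y)\preccurlyeq\mathit{skip}_{c,d}.$$

This proves the claim. Now take the largest simulation from $U$ to $V$, and add all pairs of equally named states. For such a pair, a transition of $U$ that also exists in $V$ is matched by its copy. Any other transition leads to a missing test in some $Z_{c,d}$. All states of $Z_{c,d}$ in $V$ are then available as successors, and the claim supplies a match. So the enlarged relation is a simulation, and it relates the initial states. $\Box$

**Constructing the Automaton:** The definition of $U$ does not refer to validity. This is what allows a finite automaton to describe it.

Call a DTA *commutative* if $\otimes$ is associative and commutative with unit $\mathit{Init}$. We specify such automata by grammars. A *grammar* has finitely many nonterminals and productions. A production rewrites a nonterminal to a finite list of *items*, each of the form $\alpha\bullet N$ or $(\alpha\bullet N)^*$. A nonterminal generates a tree $t$ if, for one of its productions, all children of $t$ (under either letter) can be assigned to the items so that:

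- every $\alpha$-child is assigned to an item with letter $\alpha$ whose nonterminal generates that child;
- every unstarred item receives exactly one child.

**Lemma 8.** *From a grammar and a nonterminal, one can compute a commutative DTA that accepts the generated trees.*

*Proof.* Let $m$ bound the number of unstarred items in a production. The *kind* of a child is its letter together with the set of nonterminals that generate it. Let the state of a tree record the number of its children of each kind, capped at $m+1$.

If a kind occurs at least $m+1$ times, then any assignment sends at most $m$ of these children to unstarred items and at least one to a starred item. That item can take any number of them. Hence the state determines effectively which nonterminals generate the tree. This defines $\delta$ and $F$. The initial state is the zero vector, and $\otimes$ is capped addition. $\Box$

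**Lemma 9.** *From the Turing machine, one can compute a commutative DTA $A$ with $\mathcal T(A)=\mathcal T(U)$.*

*Proof.* We describe a grammar. Marks are spelled out by finitely many auxiliary nonterminals.

To generate the suffixes $[\mathit{cell}_j(x),\dots,\mathit{cell}_{|x|}(x)]$ of arbitrary combs, a nonterminal needs to remember only the color, the parity of $j$, and whether $j=0$. So bodies and heads are generated by a grammar.

To generate the subtree $o_j$ of an overlay, a nonterminal remembers this information for both combs. It also remembers which combs have ended, the letter of $x$ in the previous cell, and a state of the word automaton for $f(w)\neq w'$. The stored letter compensates for the shift between the two words. The teeth are generated independently. Hence there is a nonterminal $O_d$ that generates exactly the overlays $x\bowtie y$ in which $x$ has color $d$ and $f(\mathit{word}(x))\ne\mathit{word}(y)$.

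Now read the equations (3) as productions. Replace all states $\mathit{test}_c(x,y)$ of $Z_{c,d}$ by one nonterminal $\mathit{Test}_{c,d}$. Likewise replace their states $\mathit{mid}_c(x,y)$ by $\mathit{Mid}_{c,d}$ and their overlays by $O_d$. In these productions, star every $a$-item except those for $\mathit{Mid}_{c,d}$ and $O_d$. The grammar is finite. Let $A$ be the DTA that Lemma 8 gives for $\mathit{start}_0$.

A derivation from $\mathit{Test}_{c,d}$ chooses exactly one overlay $x\bowtie y$ from $O_d$, and the derived tree is simulated by $\mathit{test}_c(x,y)$. By induction, every tree derived from a nonterminal named after a single state is simulated by that state. Hence $\mathcal T(A)\subseteq\mathcal T(U)$.

Conversely, let $t\preccurlyeq U$. Simulating $t$ requires only finitely many tests, so delete all the others. Unfold the remaining finite LTS from $\mathit{start}_0$, and omit the children for starred items below the depth of $t$. The result is a finite tree that the grammar generates and that simulates $t$. Hence $t\in\mathcal T(A)$. $\Box$

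**Correctness and Consequences:**

**Theorem 1.** *Let $A$ be the DTA of Lemma 9. If $h$ is finite, then $A$ is simulation equivalent to the finite LTS $V$, and every DTA accepting $\mathcal T(A)$ has at least $\lfloor h/2\rfloor$ states. If $h$ is infinite, then $\mathcal T(A)$ is not regular.*

*Proof.* Lemmas 7 and 9 give $\mathcal T(A)=\mathcal T(U)=\mathcal T(V)$, and $V$ is finite if $h$ is.

Let $x$ be a comb of color $0$. Since $\mathit{body}(x)$ has the mark $\mathsf{fst}$, we have $\mathit{head}_0(x)\preccurlyeq\mathit{start}_0$ iff a state of $Z_{0,0}$ simulates $\mathit{body}(x)$. By Lemmas 5 and 6,

$$\mathit{head}_0(x)\in\mathcal T(A)\iff x\text{ is invalid}. \tag{4}$$

For each odd $i<h$, choose a comb $x$ of color $0$ with teeth $v_0,\dots,v_i$. Let $C_i$ be the context obtained from $\mathit{head}_0(x)$ by replacing the body of the last tooth with $\Box$. For odd $j<h$, the tree $C_i[\mathit{body}(v_j)]$ encodes a comb, which is valid iff $j=i$. By (4), this tree lies outside $\mathcal T(A)$ iff $j=i$. So a DTA accepting $\mathcal T(A)$ reaches pairwise different states on the trees $\mathit{body}(v_j)$ with odd $j<h$. Both remaining claims follow. $\Box$

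**Theorem 2.** *The following hold for commutative DTAs over a two-letter alphabet.*

*(a) It is undecidable whether $\mathcal L(A)$ has a strongest assumption. Equivalently, it is undecidable whether $A$ is simulation equivalent to a finite LTS, and whether $\mathcal T(A)$ is regular.*

*(b) There is no computable function $g$ such that every $n$-state DTA that is simulation equivalent to a finite LTS is equivalent to one with at most $g(n)$ states.*

*(c) Simulation and simulation equivalence between two DTAs are undecidable.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 2.

For (b), suppose that $g$ exists, and let $n$ be the number of states of the DTA $A$ of Lemma 9. If the machine halts, then $\mathcal T(A)$ is accepted by a DTA with at most $2^{g(n)}$ states. Theorem 1 gives $\lfloor h/2\rfloor\le2^{g(n)}$. This computable bound on the running time would decide the halting problem.

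For (c), consider the trees $\mathit{head}_0(x)$ where $x$ has color $0$ and the word of its last tooth contains a halting state. The grammar for bodies can enforce this condition with finitely many more nonterminals. So these trees are accepted by a commutative DTA $B$. By (4), $B\preccurlyeq A$ iff all such combs are invalid. By Lemma 3 this holds iff the machine does not halt. Finally, $B\preccurlyeq A$ iff $A$ is simulation equivalent to the product DTA accepting $\mathcal L(A)\cup\mathcal L(B)$. $\Box$

Two letters are necessary in (a). Over one letter, every tree is simulation equivalent to a path. So a nonempty $\mathcal T(A)$ is the tree language of a finite path or of a loop.

## 4 Tree Automata as Assumptions

Let $M_1$, $M_2$ and $M_S$ be finite LTSs. The procedure of [2] works with

$$\mathcal T_{max}=\{t\mid t\notin\mathcal T(M_1)\text{ or }t\in\mathcal T(M_S)\},$$

and accepts a DTA $D$ as an assumption when

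$$\mathcal T(M_2)\subseteq\mathcal L(D)\subseteq\mathcal T_{max}. \tag{5}$$

By Lemma 1, such a DTA with $n$ states yields an LTS assumption with at most $2^n$ states. Definition 4 suggests a second way to use a tree automaton $A$, which is to read it up to simulation:

$$\mathcal T(M_2)\subseteq\mathcal T(A)\subseteq\mathcal T_{max}. \tag{6}$$

The left inclusion is the premise $M_2\preccurlyeq A$. The right inclusion says $\mathcal T(M_1)\cap\mathcal T(A)\subseteq\mathcal T(M_S)$, which is the other premise of **AG-NC**. By (1), condition (6) implies $M_1\parallel M_2\preccurlyeq M_S$. It can be checked even when $\mathcal T(A)$ is not regular.

**Theorem 3.** *Given finite LTSs $M_1,M_2,M_S$ and a TA $A$, each inclusion in (6) is decidable in exponential time.*

*Proof.* By (1), the right inclusion holds iff $M_1\parallel u\preccurlyeq M_S$ for all $u\in\mathcal L(A)$. Let $\rho(u)$ be the set of pairs $(m,s)$ of states of $M_1$ and $M_S$ such that $s$ simulates the product state $(m,u)$. Then $\rho(\lambda)$ contains all pairs, and $\rho(u+u')=\rho(u)\cap\rho(u')$. Moreover, $(m,s)\in\rho(\alpha\bullet u)$ iff for every $m\xrightarrow{\alpha}m'$ there is $s\xrightarrow{\alpha}s'$ with $(m',s')\in\rho(u)$. So $\rho$ is the run of a DTA of exponential size accepting $\{u\mid M_1\parallel u\preccurlyeq M_S\}$. Inclusion of a TA in a DTA takes polynomial time.

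For the left inclusion, define the unfoldings of a state $s$ of $M_2$ by $s^0=\lambda$ and $s^{i+1}=\sum_{s\xrightarrow{\alpha}q}\alpha\bullet q^i$. We have $s^i\preccurlyeq s^{i+1}\preccurlyeq s$, and every tree simulated by $s$ is simulated by some $s^i$. Let $p$ range over states of $A$, $X$ over sets of states of $M_2$, and $Y$ over sets of transitions of $M_2$. Put

$$
\begin{aligned}
\mathcal X_i&=\{(p,X)\mid \text{some } u \text{ has } p\in r(u) \text{ and } s^i\preccurlyeq u \text{ for all } s\in X\},\\
\mathcal Y_i&=\{(p,Y)\mid \text{some } u \text{ has } p\in r(u) \text{ and } \alpha\bullet q^i\preccurlyeq u \text{ for all } (s,\alpha,q)\in Y\}.
\end{aligned}
$$

The set $\mathcal X_0$ consists of all pairs in which $p$ is reachable. A tree $\alpha\bullet t$ is simulated by $u+u'$ iff it is simulated by $u$ or by $u'$. So, by induction on $u$, $\mathcal Y_i$ is the least set that contains:

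1. $(p,\emptyset)$ for every $p\in\mathit{Init}$;
2. $(p',Y)$ whenever $(p,\alpha,p')\in\delta$, all transitions in $Y$ have label $\alpha$, and $(p,X)\in\mathcal X_i$ for the set $X$ of their targets;
3. $(p,Y_1\cup Y_2)$ whenever $(p_1,p_2,p)\in\otimes$ and $(p_1,Y_1),(p_2,Y_2)\in\mathcal Y_i$.

Further, $(p,X)\in\mathcal X_{i+1}$ iff $(p,Y)\in\mathcal Y_i$ for the set $Y$ of all transitions leaving $X$. Thus $\mathcal X_{i+1}$ is obtained from $\mathcal X_i$ in exponential time, by an operation that does not depend on $i$. The sets $\mathcal X_i$ decrease, so they reach a limit $\mathcal X_\infty$ within exponentially many steps. The left inclusion holds iff every initial state $s$ of $M_2$ has $(p,\{s\})\in\mathcal X_\infty$ for some $p\in F$. $\Box$

Let $M_\top$ be the one-state LTS with a loop on every letter. Taking $M_1=M_\top$ in Theorem 3 shows that a TA and a finite LTS can be compared in both directions.

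**Corollary 1.** *The problem in Theorem 2(a) is $\Sigma_1^0$-complete. The problems in Theorem 2(c) are $\Pi_1^0$-complete.*

*Proof.* The reductions in Section 3 are from halting and non-halting, respectively. For the first upper bound, enumerate all finite LTSs and test each for equivalence with $A$. For the second, enumerate all trees in search of a counterexample. Membership of a tree in $\mathcal T(A)$ is decidable because a tree is a finite LTS. $\Box$

We now compare the sizes of the three kinds of assumptions.

**Theorem 4.** *For every computable $g$, there are finite LTSs $M_1,M_2,M_S$ over $\{a,b\}$ and a DTA $A$, with $n$ states say, such that:*

*(a) $A$ satisfies (6);*

*(b) every LTS satisfying the premises of **AG-NC**, and every DTA satisfying (5), has more than $g(n)$ states.*

*Proof.* Some halting machine has $\lfloor h/2\rfloor>2^{g(n)}$, where $n$ is the number of states of its DTA $A$ from Lemma 9. Otherwise halting would be decidable. Take $M_1=M_\top$ and $M_2=M_S=V$. Then $\mathcal T(M_2)=\mathcal T(A)=\mathcal T_{max}$, which gives (a). A DTA satisfying (5) accepts exactly $\mathcal T(A)$. An LTS assumption with $N$ states has tree language $\mathcal T(A)$, and so yields a DTA for it with $2^N$ states. Theorem 1 gives (b). $\Box$

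This gap is between assumptions for the same instance. The component $M_2$ is itself large, as it must be, since it can always serve as an assumption.

Our automata satisfy all the usual laws of choice except idempotence. Their succinctness depends on this exception.

**Theorem 5.** *Let $D$ be a DTA with $n$ states such that $p\otimes p=p$ for every state $p$. Then $\mathcal L(D)$ has a strongest assumption with at most $n$ states.*

*Proof.* Let the states of $M$ be the states $r(t)$ of $D$, with the accepting ones initial. Put $r(t)\xrightarrow{\alpha}r(t')$ whenever $t'$ is an $\alpha$-child of $t$. Then $t\mapsto r(t)$ is a simulation, so $\mathcal T(D)\subseteq\mathcal T(M)$.

For the converse, we show by induction on $u$ that $u\preccurlyeq p$ implies $u\preccurlyeq t$ for some $t$ with $r(t)=p$. This is clear for $u=\lambda$.

If $u=u_1+u_2$, take trees $t_1,t_2$ for the two summands. Then $u\preccurlyeq t_1+t_2$ and $r(t_1+t_2)=p\otimes p=p$.

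If $u=\alpha\bullet u'$, there is a tree $t$ with $r(t)=p$ and an $\alpha$-child $t'$ such that $u'\preccurlyeq r(t')$. By the induction hypothesis, $u'\preccurlyeq t''$ for some $t''$ with $r(t'')=r(t')$. Replacing $t'$ by $t''$ in $t$ gives the required tree.

Hence $\mathcal T(M)=\mathcal T(D)$, and Lemma 2 applies. $\Box$

Theorem 5 covers every candidate that $L^T$ proposes while learning $\mathcal T_{max}$. The trees $C[t+t]$ and $C[t]$ are simulation equivalent for every context $C$. So $t+t$ and $t$ have the same row in the observation table of [2], and each candidate is idempotent. Obtaining the savings of Theorem 4 therefore requires a different way of generating candidates.

## 5 Conclusion

We have shown that the translation of finite LTSs into tree automata cannot be effectively reversed up to simulation. A regular tree language always has a weakest assumption of at most exponential size. Whether it has a strongest assumption is undecidable, and the size of that assumption has no computable bound. The same construction makes simulation between tree automata undecidable, although a tree automaton can still be checked as an assumption against finite components.

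Three questions remain open. Our automata accept trees of unbounded branching, and we do not know whether Theorem 2(a) holds when the branching is bounded. The proof also does not settle whether regularity of the closure under bisimulation is decidable. Finally, it remains to be seen whether non-idempotent assumptions can be generated automatically for systems that arise in practice.

## References

1. M. Bojańczyk. It is undecidable if two regular tree languages can be separated by a deterministic tree-walking automaton. arXiv:1703.04997, 2017.
2. S. Chaki, E. Clarke, N. Sinha, and P. Thati. Automated assume-guarantee reasoning for simulation conformance. In *Proc. of CAV*, 2005.
3. J. M. Cobleigh, D. Giannakopoulou, and C. S. Păsăreanu. Learning assumptions for compositional verification. In *Proc. of TACAS*, 2003.
4. C. Creus, A. Gascón, G. Godoy, and L. Ramos. The HOM problem is EXPTIME-complete. *SIAM Journal on Computing*, 45(4), 2016.
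5. P. L. Erdős, D. Pálvölgyi, C. Tardif, and G. Tardos. Regular families of forests, antichains and duality pairs of relational structures. arXiv:1207.4402, 2012.
6. R. Gilleron and S. Tison. Regular tree languages and rewrite systems. *Fundamenta Informaticae*, 24(1–2):157–175, 1995.
7. G. Godoy and O. Giménez. The HOM problem is decidable. *Journal of the ACM*, 60(4), 2013.
8. J. Hartmanis. Context-free languages and Turing machine computations. In *Proc. of Symposia in Applied Mathematics*, volume 19, 1967.
9. J. Hartmanis. On the succinctness of different representations of languages. *SIAM Journal on Computing*, 9(1), 1980.
10. P. Jančar, A. Kučera, and F. Moller. Simulation and bisimulation over one-counter processes. In *Proc. of STACS*, 2000.
11. A. Komuravelli, C. S. Păsăreanu, and E. M. Clarke. Learning probabilistic systems from tree samples. In *Proc. of LICS*, pages 441–450, 2012.
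12. A. Kučera and R. Mayr. Simulation preorder over simple process algebras. *Information and Computation*, 173(2), 2002.
13. A. R. Meyer and M. J. Fischer. Economy of description by automata, grammars, and formal systems. In *Proc. of the 12th Symposium on Switching and Automata Theory*, 1971.
14. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
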